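# Iteration Bounds for Phasic Self-Imitative Reduction with Partially Specified Goals

Claude

*Autonomous unpublished manuscript*

## Abstract

Task reduction solves a hard task by passing through a subgoal, and imitating the result doubles the solvable horizon. Li et al. (2022) proved that their algorithm, PAIR, learns all tasks of length up to $D$ in $O(\log D)$ iterations, assuming that each goal is a single state. We determine what remains of this guarantee when up to $w$ states satisfy the same goal. Our setting is a tabular idealization of PAIR on deterministic MDPs, in which each iteration attempts every task and exploration alone gains one step per iteration. With irreversible transitions, $w=2$ already forces $D-1$ iterations. With reversible transitions and an RL phase that makes every solved task optimal, the worst case is $\Theta(\log^{w-1}D)$ iterations for every fixed $w\ge2$, and it is $D^{o(1)}$ exactly when $w=o(\log D)$. With reversible transitions and no revision of solved tasks, $w=2$ still takes $O(\log D)$ iterations, but there are trees that need $\Omega(\sqrt D)$ for $w=3$ and $\Omega(D/\log^2D)$ for $w=4$.

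## 1. Introduction

Sparse rewards make long tasks slow to learn, because a useful signal travels backward from the goal only a few steps at a time. Composing known behaviors is an appealing remedy. An agent that can solve all tasks of length $\ell$ can solve those of length $2\ell$ by aiming first at a midpoint, and supervised learning (SL) can then distill the combined behavior into one policy.

PAIR (Li et al., 2022) builds on this idea. It alternates between reinforcement learning (RL) and SL on demonstrations produced by task reduction. Its efficiency theorem gives $O(\log D)$ iterations, against $\Omega(D)$ without reduction, under the assumption that the goal space equals the state space.

In applications a goal usually describes only part of the state. This is true in all three of PAIR's benchmarks, whose goals specify the position of a puck, an ant, or one cube. The agent can then choose its subgoal, but it cannot choose *which* state satisfying that subgoal its policy reaches. That state may be a poor place from which to continue.

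In this paper, we measure the effect by the *width* $w$, the largest number of states that satisfy one goal. We study two versions of the tabular idealization defined in Section 4. *Frozen* PAIR never revises a solved task. It is the closer match to the original proof, which does not use the RL update. *Tuned* PAIR has an ideal RL phase that makes every solved task optimal. The table gives the worst-case number of iterations on deterministic MDPs. The first column is the known case.

| | $w=1$ | $w=2$ | $w=3$ | fixed $w\ge4$ |
|---|---|---|---|---|
| Irreversible, either version | $O(\log D)$ | $D-1$ | $D-1$ | $D-1$ |
| Reversible, frozen | $O(\log D)$ | $\Theta(\log D)$ | $\Omega(\sqrt D)$ | $\Omega(D/\log^2D)$ |
| Reversible, tuned | $O(\log D)$ | $\Theta(\log D)$ | $\Theta(\log^2D)$ | $\Theta(\log^{w-1}D)$ |

The first row comes from a simple dead-end example. The other two concern environments in which every action can be undone. There the logarithmic guarantee extends to two states per goal and fails at three. We highlight the gap between these two rows: from $w=3$ onward, revising tasks that are *already solved* changes the worst case from polynomial to polylogarithmic. This gives the RL phase a role that the original analysis cannot detect.

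## 2. Related Work

**Task reduction:** Li et al. (2021) introduced self-imitation via reduction. The closest result to ours is Theorem 5.3 of Li et al. (2022), proved in their Lemmas A.1–A.3. We keep its deterministic transitions, its one-step initial policy, its coverage of all tasks, and its exact SL step. We remove the assumption $\mathcal G=\mathcal S$. The base case of our upper bound is their doubling argument.

**Divide and conquer in goal-conditioned RL:** Composing values through an intermediate state goes back to Kaelbling (1993). Sub-goal trees (Jurgenson et al., 2020), Transitive RL (Park et al., 2026) and DCRL (Jeon & Lee, 2026) obtain logarithmic recursion depth in this way. These analyses also take states as goals. We know of no earlier bound on the depth in terms of the number of states per goal.

**Subgoals that underspecify the state:** It is well known that finishing a subtask in the wrong state can hurt later subtasks. This underlies Dietterich's (2000) distinction between recursive and hierarchical optimality, and Saxena et al. (2026) report it in robot manipulation. Nachum et al. (2019) bound the value that a hierarchical policy loses through its goal representation. We instead study learning time, for a flat policy that eventually solves every feasible task.

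**Proof techniques:** Our upper bound uses chains of balls whose radii are proportional to their distance from a boundary. This is the Whitney or Harnack chain device from analysis (Whitney, 1934; Jerison & Kenig, 1982). The prefix sums in our main lower bound resemble the indexing of Fenwick (1994).

## 3. Preliminary

We represent a finite deterministic MDP as a directed graph on $\mathcal S$, with one edge per action. The MDP is *reversible* if this graph is connected and every edge has a reverse edge.

A surjective map $\phi:\mathcal S\to\mathcal G$ assigns a goal to each state. The task $(s,g)$ starts at $s$ and ends, with reward 1, at the first state $x$ with $\phi(x)=g$. We call such an $x$ a *state of* $g$. The *width* is $\max_g|\phi^{-1}(g)|$.

Let $d(s,x)$ be graph distance, and let $d(s,g)=\min_{x\in\phi^{-1}(g)}d(s,x)$. A task is *feasible* if $d(s,g)<\infty$. An MDP has *parameters* $(w,D)$ if its width is at most $w$ and every feasible task has $d(s,g)\le D$. Throughout, $D\ge2$ and $N=\lceil\log_2D\rceil$.

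A policy is a partial table $\pi(s,g)$ of actions. A task $(s,g)$ is *solved* if following $\pi(\cdot,g)$ from $s$ reaches a state of $g$. The resulting path is its *rollout*, and the last state is its *landing state*. Rollouts are simple paths, and every suffix of a rollout is a rollout. The initial table solves each task with $d(s,g)=1$ in one step and has no other entries.

## 4. Method

We now define the algorithm that we analyze. Each iteration processes all unsolved tasks in parallel, using the table left by the previous iteration. As in the proof of Li et al. (2022), there is no goal relabeling and no generalization between entries.

### 4.1. Exploration and Task Reduction

A *leg* from $s$ is either

- a single edge out of $s$ (*exploration*), or
- the rollout of a solved task $(s,b)$ (*task reduction* with subgoal $b$).

Exploration grants the constant progress per iteration that Li et al. (2022, Lemma A.3) attribute to learning without reduction.

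Let $(s,g)$ be unsolved. A leg from $s$ is *useful* if $(y,g)$ is solved at its endpoint $y$. Each useful leg yields a *demonstration*: follow the leg up to its first state that is solved for $g$, and then follow $\pi(\cdot,g)$. The search sees the true landing state of every subgoal, so a reduction never fails.

### 4.2. Offline SL Phase

For every unsolved task that has a demonstration, the SL phase stores the first action of a shortest one. Ties are arbitrary, and existing entries are kept. **Frozen PAIR** repeats the steps described so far.

### 4.3. RL Phase

Fix any policy $\pi^\star$ that extends the initial table and follows a shortest path for every feasible task. **Tuned PAIR** adds one step to each iteration. After the SL phase, it writes $\pi^\star$ into the table along the $\pi^\star$-rollout of every solved task.

This is an ideal RL phase, which is perfect on every task where reward has been seen. We count iterations and do not charge for the work inside it.

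## 5. Theoretical Analysis

We count the iterations until all feasible tasks are solved. Exploration alone guarantees at most $D-1$. First, we observe that without reversibility nothing better holds.

**Proposition 5.1.** *For every $D\ge3$, there is an MDP with parameters $(2,D)$ and at most two actions per state on which both versions of PAIR need $D-1$ iterations.*

Next comes our main result. Let $T(w,D)$ be the largest number of iterations that tuned PAIR takes, over all reversible MDPs with parameters $(w,D)$ and all tie-breaking rules.

**Theorem 5.2.** *Let $w\ge2$, $D\ge9$ and $n=\lfloor\log_3D\rfloor-1$. Then*

$$\sum_{i=1}^{w-1}\binom ni\;\le\;T(w,D)\;\le\;3\cdot65^{\,w-1}\binom{N+w-1}{w-1}.$$

*The lower bound holds on a tree, even if optimal policies for all goals but one are supplied in advance. For $w\le\log_2D$ and large $D$, it also holds on a tree with at most three actions per state, with $n$ replaced by $(1-o(1))\log_3D$.*

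**Corollary 5.3.** *There are absolute constants $c,C>0$ such that, for $2\le w\le\log_3D$,*

$$\left(\frac{c\log D}{w}\right)^{w-1}\le T(w,D)\le\left(\frac{C\log D}{w}\right)^{w-1}.$$

*In particular, $T(w,D)=\Theta(\log^{w-1}D)$ for fixed $w\ge2$. For any $w=w(D)\ge2$, we have $T(w,D)=D^{o(1)}$ if and only if $w=o(\log D)$.*

The upper bound rests on a dichotomy. A region either contains a state on which the agent can land from $s$, or it is missing one state of every goal that appears in it. In the second case its effective width is smaller, and we can use induction.

Finally, we show that the bound fails badly if solved tasks are left alone.

**Theorem 5.4.** *Consider frozen PAIR on reversible MDPs.*

1. *With parameters $(2,D)$, it takes at most $195(N+1)$ iterations.*
2. *For $D\ge17$, some tree with parameters $(3,D)$ needs at least $\sqrt D/8$ iterations.*
3. *For $D>2^{15}$, some tree with parameters $(4,D)$ needs at least $D/(256\log_2^2D)$ iterations.*

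*In the trees of parts 2 and 3, the number of actions per state grows with $D$.*

Section 6 gives the constructions. The remaining proofs are in Appendix A.

## 6. Hard Instances

The constructions answer three questions:

- *Can a single extra state per goal remove the speedup?*
- *What can slow down an agent that can undo every action and solves its subtasks optimally?*
- *What changes if the agent keeps the first solution that it finds?*

All three use a *spine* $0,1,\dots,L$, where spine state $j$ has goal $j$. For each $j$ we choose a set of *anchors* $A(j)\subseteq\{0,\dots,j-1\}$. For each $a\in A(j)$, we attach to spine state $a$ a new leaf that also has goal $j$. Always $A(L)=\emptyset$, and the hard task is $(0,L)$.

The *position* $\operatorname{pos}(u)$ of a state $u$ is the spine state at which it lies or from which it hangs. In the two reversible constructions, all distances $d(s,g)$ are at most $L+1$.

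### 6.1. Dead Ends

Let $L=D$. Direct the spine forward, and direct all other edges into the leaves. Take $A(j)=\{j-2\}$ for $2\le j<L$, with no other anchors.

*Proof of Proposition 5.1.* For $j<L$, a rollout for goal $j$ from a spine state $i\le j-2$ passes through $j-2$. There the initial entry, which is also the unique optimal action, sends it into a dead end. So every useful leg for an unsolved task $(i,L)$ ends at $i+1$. Each iteration therefore solves exactly one more state for goal $L$. ∎

### 6.2. Ternary Anchors

For integers $n,\Delta\ge1$, let

$$P=\Big\{\Delta\sum_{e\in I}3^e:\ I\subseteq\{1,\dots,n\},\ |I|\le w-1\Big\}.$$

Given $j<L$, write the largest point of $P$ not exceeding $j$ as $\Delta(3^{e_1}+\dots+3^{e_m})$, with $e_1>\dots>e_m$. Let $0=\sigma_0<\sigma_1<\dots<\sigma_m$ be its partial sums. Set

$$m'=\min\{m,w-2\},\qquad A(j)=\{\sigma_0,\dots,\sigma_{m'}\}\setminus\{j\}.$$

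The width is at most $w$. An optimal agent that aims far ahead is drawn to a nearer leaf instead. Lemma A.6 shows that no subgoal carries it past more than one point of $P$.

### 6.3. Nested Blocks

Choose powers of two $1<t_1<\dots<t_{w-1}=L$. A *level-$\ell$ block* is a spine interval $[a,a+t_\ell]$ with $t_\ell\mid a$. Set

$$A(j)=\{t_\ell\lfloor j/t_\ell\rfloor:\ 1\le\ell\le w-1\}\setminus\{j\}.$$

Again the width is at most $w$. This instance creates a race. Learning to move left doubles its range in every iteration, while the anchors delay learning to move right. A distant leaf on the left is therefore learned before a nearby state on the right, and a frozen policy keeps that choice. This creates a longer delay at the next level.

## 7. Conclusion

We have shown how far the logarithmic guarantee for task reduction extends beyond fully specified goals, in a tabular idealization of PAIR. In reversible deterministic environments it survives two states per goal. With an ideal RL phase, each further state costs one logarithmic factor. Without revision of solved tasks, four states per goal remove almost all of the speedup.

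These are worst-case results, and they do not explain performance on continuous benchmarks, where goals have infinitely many states. We leave open the exact rate of frozen PAIR at $w=3$. We also leave open whether an RL phase with a small computational budget can attain the tuned rate.

## A. Missing Proofs in Section 5

### A.1. Basic Rules

Let $\tau_g(s)$ be the first iteration after which $(s,g)$ is solved, with $\tau_g(s)=0$ for initially solved tasks. Let $\lambda(s,g)$ be the landing state at the end of that iteration. In both versions it never changes afterward.

**Lemma A.1.** *In both versions, for every edge $s\to s'$ and every feasible task $(s,b)$,*

$$\tau_g(s)\le1+\tau_g(s'),\tag{1}$$

$$\tau_g(s)\le1+\max\{\tau_b(s),\ \tau_g(\lambda(s,b))\}.\tag{2}$$

*In the frozen version, every rollout after $k$ iterations has length at most $2^k$.*

*Proof.* We show that the SL phase solves every task that has a demonstration, with a rollout no longer than its shortest demonstration. Induct on that length, and let $s'$ be the second state of the chosen demonstration for $(s,g)$.

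If $(s',g)$ was already solved, the claim is immediate. Otherwise the leg is the rollout of some $(s,b)$. Its remainder is the rollout of $(s',b)$ and has the same endpoint. Hence $(s',g)$ has a shorter demonstration, and induction applies.

This proves (1) and (2). The length bound follows because a demonstration consists of part of a leg followed by an old rollout. ∎

On a path with $\phi$ injective, the length bound shows that frozen PAIR needs at least $N$ iterations.

### A.2. Upper Bounds

In this subsection the MDP is reversible. Define

$$B(s,r)=\{u:d(s,u)\le r\},\qquad B^\circ(s,r)=\{u:d(s,u)<r\},\qquad \mu(U)=\max_g|U\cap\phi^{-1}(g)|.$$

Let $V_s=\{\lambda(s,g):g\in\mathcal G\}$ be the set of states on which the agent lands from $s$. Note that $s\in V_s$, and that $y=\lambda(s,\phi(y))$ for every $y\in V_s$. Set

$$h_m(n)=65^{m-1}\binom{n+m-1}{m-1},\qquad \alpha_1=N,\qquad \alpha_{m+1}=\alpha_m+2h_{m+1}(N)+11N.$$

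Then $h_{m+1}(n)=65\sum_{i=0}^nh_m(i)$. We prove two statements by induction on $m$.

- **(A$_m$)** If $\mu\big(B(s,8d(s,g))\big)\le m$, then $\tau_g(s)\le\alpha_m$.
- **(B$_m$)** If $n\ge0$ is an integer, $d(u,v)\le2^n$ and $\mu\big(B(u,16d(u,v))\big)\le m$, then for every goal $g$,
$$\tau_g(u)\le\max\{\tau_g(v),\alpha_m\}+h_m(n).$$

**Lemma A.2.** *(A$_1$) and (B$_1$) hold in both versions.*

*Proof.* Let $r=d(s,g)\ge1$ and $\mu(B(s,8r))\le1$. We show by induction on $r$ that $\tau_g(s)\le\lceil\log_2r\rceil$, and that $\lambda(s,g)$ is the unique state of $g$ in this ball. The second claim follows from the first, because the rollout then has length less than $2r$ in either version.

The case $r=1$ is the initialization. For $r\ge2$, take $z$ at distance $\lceil r/2\rceil$ from $s$ on a shortest path to $g$. It is the only state of $\phi(z)$ in the ball. The induction hypothesis applies to $(s,\phi(z))$ and to $(z,g)$. Both are solved by iteration $\lceil\log_2r\rceil-1$, and $\lambda(s,\phi(z))=z$. Now (2) proves the claim, and hence (A$_1$).

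For (B$_1$), assume $u\ne v$. The hypothesis gives $d(u,\phi(v))=d(u,v)$. By the claim, $\lambda(u,\phi(v))=v$ and $\tau_{\phi(v)}(u)\le N$. Apply (2). ∎

**Lemma A.3.** *Assume (B$_m$). Let $R\le2^n$ and $\mu(B^\circ(z,R))\le m$. Then for all $y,y'\in B(z,R)$ and all goals $g$,*

$$\tau_g(y)\le\max\{\tau_g(y'),\alpha_m\}+h_{m+1}(n)-1.$$

*Proof.* Write $F=\max\{\tau_g,\alpha_m\}$, and take a shortest path $y=y_0,\dots,y_t=z$. Mark the indices $0,\dots,32$. For each $i\ge0$, also mark the multiples of $2^i$ in $(2^{i+5},2^{i+6}]$. Discard the marks beyond $t$, and mark $t$.

Consider consecutive marks $p<q$. If $p<32$, then $q=p+1$, and (1) gives $|F(y_p)-F(y_q)|\le1$.

Otherwise $2^{i+5}\le p<2^{i+6}$ for some $i\le n-6$, and $q-p\le2^i$. Every state within distance $16(q-p)$ of $y_p$ or $y_q$ is within distance $t-p+2^{i+4}<R$ of $z$. So (B$_m$) applies in both directions and gives $|F(y_p)-F(y_q)|\le h_m(i)$.

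There are at most 32 pairs for each $i$. Therefore

$$|F(y)-F(z)|\le32+32\sum_{i=0}^{n-6}h_m(i)\le32\sum_{i=0}^nh_m(i).$$

The same holds for $y'$. Finally, $64\sum_{i=0}^nh_m(i)\le h_{m+1}(n)-1$. ∎

The induction step uses the following property:

$$\mu(B(s,R))\le m+1\quad\Longrightarrow\quad\mu(B(s,R)\setminus V_s)\le m.\tag{3}$$

For tuned PAIR, (3) holds for every $m$. Indeed, if a goal has a state in the ball, then its landing state is a nearest one and lies in the ball too. For frozen PAIR, (3) holds when the width is at most $m+1$, because $V_s$ contains a state of every goal.

**Lemma A.4.** *(B$_m$) and (3) imply (A$_{m+1}$).*

*Proof.* Put $h=h_{m+1}(N)$ and $K=\alpha_m+2h$. We show by induction on $r=d(s,g)\ge1$ that $\mu(B(s,8r))\le m+1$ implies

$$\tau_g(s)\le K+2\log_{8/7}r.$$

This suffices, since $2\log_{8/7}r\le11N$. For $r<20$, the bound follows from (1).

Let $r\ge20$ and $M=K+2\log_{8/7}(7r/8)$. We must show that $\tau_g(s)\le M+2$. Call a task $(u,b)$ *short* if $d(s,u)\le r$ and $d(u,b)\le7r/8$. For a short task, $B(u,8d(u,b))\subseteq B(s,8r)$, so $\tau_b(u)\le M$ by induction.

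Let $x$ be a state of $g$ nearest to $s$, and put $p=\lfloor2r/5\rfloor$. On a shortest path from $s$ to $x$, take $z_1$ and $z_2$ at distances $p$ and $r-p$ from $s$. For $i=1,2$, let $y_i$ be a point of $V_s\cup\{x\}$ nearest to $z_i$, and let $\delta_i=d(z_i,y_i)$. Since $s$ and $x$ are candidates, $\delta_i\le p$. This has three consequences.

- We have $d(s,y_1)\le2p$. So $y_1\ne x$, $y_1\in V_s$, and $(s,\phi(y_1))$ is short.
- We have $d(s,y_2)\le r$ and $d(y_2,x)\le2p$. So $(y_2,g)$ is short.
- Each $B^\circ(z_i,\delta_i)$ lies in $B(s,r)\setminus V_s$. By (3), it has $\mu\le m$.

*Case 1: $\delta_1<r-2p$.* Then

$$d(y_1,x)\le2r-3p-1\le\frac{4r+7}5\le\frac{7r}8.$$

So $(y_1,g)$ is short, and (2) with subgoal $\phi(y_1)$ gives $\tau_g(s)\le M+1$.

*Case 2: $\delta_1\ge r-2p$.* Then $z_2\in B(z_1,\delta_1)$. Let $b=\phi(y_2)$, so that $\tau_b(y_2)=0$. Apply Lemma A.3 to $z_2,y_2\in B(z_2,\delta_2)$, and then to $y_1,z_2\in B(z_1,\delta_1)$. This gives $\tau_b(y_1)\le\alpha_m+2h\le M$.

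By (2) with subgoal $\phi(y_1)$, we get $\tau_b(s)\le M+1$. If $y_2=x$, then $b=g$ and we are done. Otherwise $y_2=\lambda(s,b)$, and (2) with subgoal $b$ gives $\tau_g(s)\le M+2$. ∎

**Lemma A.5.** *(B$_m$), (A$_{m+1}$) and (3) imply (B$_{m+1}$).*

*Proof.* Let $u,v$ satisfy the hypothesis of (B$_{m+1}$), and put $r=d(u,v)$. Let $y$ be a point of $V_u$ nearest to $v$. Then $\delta=d(v,y)\le r$, and $B^\circ(v,\delta)\subseteq B(u,2r)\setminus V_u$. By (3) and Lemma A.3,

$$\tau_g(y)\le\max\{\tau_g(v),\alpha_m\}+h_{m+1}(n)-1.$$

Also $d(u,\phi(y))\le2r$, so (A$_{m+1}$) gives $\tau_{\phi(y)}(u)\le\alpha_{m+1}$. Apply (2) with subgoal $\phi(y)$. ∎

*Proof of the upper bound in Theorem 5.2 and of Theorem 5.4(1).* Lemmas A.2–A.5 give (A$_w$) for tuned PAIR with any $w$, and for frozen PAIR with $w=2$. The hypothesis of (A$_w$) holds for every task, so $\alpha_w$ iterations suffice. We have $h_{m+1}(N)\ge65h_m(N)$, and $h_m(N)\ge65N$ for $m\ge2$. Hence

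$$\alpha_w\le\sum_{m=2}^w\big(2h_m(N)+12N\big)\le\frac{142}{65}\cdot\frac{65}{64}\,h_w(N)\le3h_w(N).\qquad∎$$

### A.3. Lower Bound for Tuned PAIR

We use the notation of Section 6.2. To cover the three-action instance as well, we allow subtrees in place of leaves.

**Lemma A.6.** *Consider a tree with spine $0,\dots,L$, where $L>\max P$. Suppose that:*

- *every other state is within distance $\Delta$ of the spine and has position less than $L$;*
- *goal $L$ has spine state $L$ as its only state;*
- *for every other goal there is a $j<L$ such that the set of positions of its states is $A(j)\cup\{j\}$.*

*Then tuned PAIR needs at least $|P|-1$ iterations to solve $(0,L)$, even if all other goals are solved optimally from the start.*

*Proof.* Let $u$ have position $i$. Let $b\ne L$ be a goal with associated index $j$, and let $c$ be the position of a state of $b$ nearest to $u$. We claim that $(i,c]$ contains at most one point of $P$.

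Suppose that it contains two, $x<x'$. Let $\sigma_q$ be the largest of $\sigma_0,\dots,\sigma_{m'}$ that is at most $i$. Goal $b$ has a state at position $\sigma_q$. Comparing distances from $u$ gives $c-i\le i-\sigma_q+\Delta$, that is,

$$c-\sigma_q\le2(i-\sigma_q)+\Delta.\tag{4}$$

*Case 1: $q<m'$.* Put $e=e_{q+1}$. The first position after $i$ that holds a state of $b$ is $\sigma_{q+1}=\sigma_q+\Delta3^e$. So $\sigma_{q+1}\le c\le\sigma_{q+1}+\Delta$.

Points of $P$ are at least $3\Delta$ apart, so $x<x'\le\sigma_{q+1}$. Every point of $P$ in $[\sigma_q,\sigma_{q+1})$ is at most $\sigma_q+\Delta(3+\dots+3^{e-1})$. Hence $i-\sigma_q<\Delta(3^e-3)/2$. Now (4) gives $c<\sigma_{q+1}$, a contradiction.

*Case 2: $q=m'$.* Then $c=j$. Since $(\sigma_q,j]$ meets $P$, we have $q<m$, so $q=w-2$ and $m=w-1$. Thus $\sigma_q$ already uses all but one of the allowed powers of three, and every point of $P$ in $(\sigma_q,j]$ has the form $\sigma_q+\Delta3^f$.

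Write $x=\sigma_q+\Delta3^f$. Then $x'\ge\sigma_q+\Delta3^{f+1}$. But (4) gives $c-\sigma_q<\Delta(2\cdot3^f+1)\le\Delta3^{f+1}$, so $c<x'$. This contradiction proves the claim.

Define the *rank* of a state $u$ as $|P\cap[0,\operatorname{pos}(u)]|$. By the claim, a leg that is available to an unsolved task $(u,L)$ raises the rank by at most one. Initially only the states $L-1$ and $L$ are solved for goal $L$, and both have rank $|P|$.

The SL phase therefore lowers the least rank of a state solved for $L$ by at most one. The RL phase does not lower it, since position never decreases along a path to $L$. Spine state $0$ has rank 1, so at least $|P|-1$ iterations are needed. ∎

*Proof of the lower bounds in Theorem 5.2.* Take the tree of Section 6.2 with $\Delta=1$, $L=D-1$ and $n=\lfloor\log_3D\rfloor-1$. Then $\max P\le(3^{n+1}-3)/2<L$. Lemma A.6 applies, and $|P|-1=\sum_{i=1}^{w-1}\binom ni$.

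For three actions, take $\Delta=2N$, $L=D-2\Delta$ and $n=\lfloor\log_3(L/\Delta)\rfloor-1$. Again $\max P<L$. The *order* of a point of $P$ is the number of powers of three that it uses. Start with the spine goals and their anchor sets, and process the orders $w-2,\dots,0$ in turn.

At each point $\sigma$ of the current order, attach by one edge the root of a balanced full binary tree. It has one leaf for each existing goal with anchor $\sigma$, and that leaf is a state of that goal. Give each internal node a new goal with anchor set $A(\sigma)$. These new anchors all have smaller order, so they are processed later.

The resulting tree has maximum degree three and width at most $w$. Each goal has at most one anchor of each order, and a full binary tree has fewer internal nodes than leaves. So each order at most doubles the number of goals, and no attached tree has more than $2^{w-2}D$ leaves.

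Every state is therefore within distance $w-1+N\le\Delta$ of the spine, and all distances are at most $L+2\Delta=D$. Lemma A.6 applies. ∎

*Proof of Corollary 5.3.* Apply $(a/b)^b\le\binom ab\le(ea/b)^b$ to Theorem 5.2. This gives the displayed bounds, and the upper one is $D^{o(1)}$ when $w=o(\log D)$.

Conversely, $T(w,D)\ge\binom ni\ge2^i$ for $i=\min\{w-1,\lfloor n/2\rfloor\}$. This is $D^{\Omega(1)}$ along any sequence with $w=\Omega(\log D)$. ∎

### A.4. Lower Bounds for Frozen PAIR

We use the tree of Section 6.3, which has the following property.

> (★) If a state of goal $j$ has its position strictly inside a block $[a,a+t_\ell]$, then $a\in A(j)$.

Indeed, that position is not a multiple of $t_\ell$. So it is either $j$ itself or $j$ rounded down to a multiple of a smaller block length. In both cases $t_\ell\lfloor j/t_\ell\rfloor=a<j$.

**Lemma A.7.** *If $\operatorname{pos}(x)\le\operatorname{pos}(u)$ and $d(u,x)\le2^k$, then $\tau_{\phi(x)}(u)\le k$.*

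*Proof.* For $k\le1$, use the initialization and (1). Let $k\ge2$. By induction we may assume $d(u,x)>2^{k-1}$. Take $z$ on the path from $u$ to $x$ with $d(z,x)=2^{k-1}$. It is a spine state, and $\tau_{\phi(z)}(u)\le k-1$ by induction.

Let $y=\lambda(u,\phi(z))$. By (2), it suffices to show that $\tau_{\phi(x)}(y)\le k-1$. If $y=z$, this is the induction hypothesis. Otherwise $y$ is a leaf at some $a<z$, where $z$ lies strictly inside a block that starts at $a$.

- If $a\ge\operatorname{pos}(x)$, then $d(y,x)\le d(z,x)$, and induction applies.
- If $a<\operatorname{pos}(x)$, then (★) gives a leaf of goal $\phi(x)$ at $a$. It is within distance 2 of $y$, so $\tau_{\phi(x)}(y)\le1\le k-1$. ∎

For spine states $i<p$, define $\rho(i,p)=0$ if $p=i+1$. Otherwise, let $\rho(i,p)$ be the first iteration after which some rollout from $i$ visits $p$. Then $\tau_L(0)\ge\rho(0,L)$, and Lemma A.1 gives

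$$p-i\le2^{\rho(i,p)}.\tag{5}$$

**Lemma A.8.** *Let $[a,p]$ be a block, let $a\le i\le p-2$, and put $e(i)=\lceil\log_2(i-a+1)\rceil$. There is a spine state $q$ with $i<q<p$ such that*

$$\rho(q,p)\le\rho(i,p)-1\qquad\text{and}\qquad\rho(i,q)\le e(i).$$

*Proof.* Let $k=\rho(i,p)\ge1$. Take a task $(i,j)$, first solved in iteration $k$, whose rollout visits $p$. This rollout is a simple path, so its first step goes to $i+1$. The demonstration from which that step was copied begins in the same way.

Let $y$ be the first state on the leg of this demonstration that was already solved for $j$. The leg is a simple path, so $q=\operatorname{pos}(y)>i$.

The state $y$ lies on the spine. Otherwise it would be a leaf ending the rollout for a subgoal $b\ne j$. Its own rollout for $j$ would then pass through $q$, making $q$ an earlier solved state on the leg. Hence $y=q$.

If the leg is a single edge, then $q=i+1$ and $\rho(i,q)=0$. Otherwise the leg is the rollout of a task $(i,b)$ solved before iteration $k$. By the minimality of $k$, it does not visit $p$, so it ends at a position in $[q,p)$. By (★), goal $b$ has a leaf at $a$, at distance $i-a+1$ from $i$. Lemma A.7 gives $\tau_b(i)\le e(i)$. Since rollouts never change, $\rho(i,q)\le e(i)$.

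In both cases $q<p$. The rollout of $(i,j)$ passes through $q$ on its way to $p$, and from $q$ onward it is the old rollout of $(q,j)$. Hence $\rho(q,p)\le k-1$. ∎

**Lemma A.9.** *If $t_1=2^n$, then $\rho(a,p)\ge2n-1$ for every level-1 block $[a,p]$.*

*Proof.* We show by downward induction on $i$ that $\rho(i,p)\ge2n-1-e(i)$ whenever $e(i)\le n-1$.

If $e(i)=n-1$, then $p-i>2^{n-1}$, and (5) gives $\rho(i,p)\ge n$.

If $e(i)\le n-2$, take $q$ from Lemma A.8. By (5), $q-i\le2^{e(i)}$, so $e(q)\le e(i)+1$. Therefore

$$\rho(i,p)\ge1+\rho(q,p)\ge2n-e(q)\ge2n-1-e(i).$$

Taking $i=a$ proves the lemma. ∎

**Lemma A.10.** *Suppose that $\rho(a',p')>\log_2t_{\ell+1}$ for every level-$\ell$ block $[a',p']$. Then $\rho(a,p)\ge t_{\ell+1}/(2t_\ell)$ for every level-$(\ell+1)$ block $[a,p]$.*

*Proof.* Let $a\le i\le p-2$, and take $q$ from Lemma A.8. Then $\rho(i,q)\le\log_2t_{\ell+1}$.

If $q-i\ge2t_\ell$, then $[i,q]$ contains a level-$\ell$ block $[a',p']$. Suffixes of rollouts are rollouts, so $\rho(a',p')\le\rho(i,q)$. This contradicts the hypothesis. Hence $q-i\le2t_\ell-1$.

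Start at $i=a$ and repeatedly replace $i$ by $q$ until $i=p-1$. Each replacement lowers $\rho(i,p)$ by at least one. Since $t_{\ell+1}\ge2t_\ell$, the number of replacements is at least

$$\frac{t_{\ell+1}-1}{2t_\ell-1}\ge\frac{t_{\ell+1}}{2t_\ell}.\qquad∎$$

*Proof of Theorem 5.4(2) and (3).* Take $t_1=2^n$ and $t_2=2^{2n-2}$, with $n\ge3$. By Lemmas A.9 and A.10, every level-2 block has $\rho\ge2^{n-3}=\sqrt{t_2}/4$.

For $w=3$, let $L=t_2$ be the largest power of four not exceeding $D-1$. Then $L\ge\max\{16,D/4\}$, and $\tau_L(0)\ge\sqrt L/4\ge\sqrt D/8$.

For $w=4$, let $L=t_3$ be the largest power of two not exceeding $D-1$, so $L\ge\max\{2^{15},D/2\}$. Let $n$ be least with $2^{n-3}>\log_2L$. Then $t_2\le64\log_2^2L\le L/2$. A second application of Lemma A.10 gives

$$\tau_L(0)\ge\frac L{2t_2}\ge\frac{D}{256\log_2^2D}.\qquad∎$$
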